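# A combinatorial characterization of generic low-rank matrix completability up to a constant factor in the rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local convergence theory of the Riemannian Gauss–Newton method for low-rank matrix completion assumes that the Gauss–Newton operator is positive definite at the solution. For a generic matrix, this holds exactly when the rank is at most a number $\rho(\Omega)$ that depends only on the sampling pattern $\Omega$. We determine $\rho(\Omega)$, for every pattern, up to an absolute constant factor, in terms of the cuts of the bipartite graph of $\Omega$ that combine vertices and edges. No factor depending on the matrix size or the rank appears, and the estimate is computable in deterministic polynomial time. For $d$-regular $n\times n$ patterns, we also show that $\rho(\Omega)=(1+o(1))d/2$ as $d/n$ and the normalized second singular value tend to zero. On such patterns, every fixed oversampling factor above one suffices. The results concern nonsingularity and identifiability for generic matrices. They do not bound the condition number or give a recovery algorithm.

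**Keywords:** low-rank matrix completion; Gauss–Newton operator; generic completability; bipartite rigidity; expander graphs

**Mathematics Subject Classification:** 15A83, 05B35, 52C25, 65K05

## 1. Introduction

Let the entries of a matrix $A\in\mathbb R^{m\times n}$ of rank $r$ be observed on an index set $\Omega$. The fixed-rank formulation of matrix completion [17] is

$$
\min_X\ \tfrac12\|\mathcal P_\Omega(X-A)\|_{\mathrm F}^2\quad\text{s.t.}\quad X\in\mathcal M_r, \tag{1}
$$

where $\mathcal P_\Omega$ sets the unobserved entries to zero and $\mathcal M_r$ is the manifold of matrices of rank $r$. Zhu and Yuan [20] solve (1) by a regularized Gauss–Newton method built on the operator

$$
\mathcal H_X=\mathcal P_{T_X\mathcal M_r}\mathcal P_\Omega:\ T_X\mathcal M_r\to T_X\mathcal M_r .
$$

Their analysis allows an arbitrary pattern $\Omega$, but their local convergence theorem assumes $\mathcal H_X\succ0$ at the limit point. Their synthetic experiments control the amount of data through the oversampling factor, which is $|\Omega|$ divided by $\dim\mathcal M_r=r(m+n-r)$. This leaves two questions. Which patterns satisfy the assumption? When does the oversampling factor decide it?

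Both questions concern the number

$$
\rho(\Omega):=\max\{r\le\min(m,n):\ \mathcal H_X\succ0\text{ for some }X\in\mathcal M_r\},
$$

with $\rho(\Omega)=0$ if there is no such rank. A generic matrix of rank $r$ has finitely many completions of rank $r$ if and only if $r\le\rho(\Omega)$. It has exactly one if $r<\rho(\Omega)$ (Proposition 2.1).

Singer and Cucuringu [16] related this problem to rigidity theory and gave a randomized test. In rank one, the criterion is connectivity of the bipartite graph of $\Omega$. The underlying matroid was studied in [9, 10], and it has a combinatorial description in rank two [2]. In general rank, the natural parameter counts are necessary but not sufficient, and sufficient conditions of another kind were given in [15]. The closest earlier result is due to Garamvölgyi, Jackson, Jordán and Villányi [7]. They proved that vertex connectivity of order $r^3$ implies $\rho(\Omega)\ge r$, and that connectivity $r^2$ does not. Since connectivity $r$ can be enough, connectivity alone cannot determine $\rho(\Omega)$ up to a constant factor.

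Another line of work gives recovery algorithms for incoherent matrices under special sampling schemes. Recent results for uniformly random sampling include [6, 8]. Deterministic expanders were treated in [3, 5] under additional coherence assumptions, and the guarantee of [5] requires degree of order $r^3$.

In this paper, we compare $\rho(\Omega)$ with a cut parameter. Regard $\Omega$ as a bipartite graph whose vertex set $V$ consists of the rows and the columns. We call $\Omega$ *$k$-robust* if

$$
e(S,T)\ \ge\ k\min\{k,|S|,|T|\}\quad\text{for every partition }V=S\sqcup Z\sqcup T\text{ with }|Z|\le k, \tag{2}
$$

where $e(S,T)$ is the number of edges between $S$ and $T$. Let $\nu(\Omega)$ be the largest such integer $k\ge 0$.

We obtain two main results. First, every pattern of every size satisfies

$$
\lfloor\nu(\Omega)/400\rfloor\ \le\ \rho(\Omega)\ \le\ 4\nu(\Omega)+3
$$

(Theorem 4.1). Thus, up to a constant factor in the rank, the only obstructions to generic completability are vertices of degree $O(r)$ and cuts made of $O(r)$ vertices and $O(r^2)$ edges. To our knowledge, no such characterization was known. Second, for $d$-regular $n\times n$ patterns in which $d/n$ and the normalized second singular value are small enough in terms of $\varepsilon$, we prove $\rho(\Omega)\ge\lfloor(1-\varepsilon)d/2\rfloor$ (Theorem 4.2). This matches the parameter count.

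Both proofs insert vertices one at a time and count degrees of freedom, following Villányi's proof of the Lovász–Yemini conjecture [18]. In that argument, a vertex whose neighborhood is not rigid removes one extra degree of freedom, which is why degrees of order $r^2$ are needed. Our main new step is to count at a larger auxiliary rank $R$. A vertex whose neighborhood is far from rigid at rank $r$ then removes $R-r$ extra degrees of freedom (Lemma 3.2). The proof of this step is inspired by stationarity arguments for secant varieties [1, 4]. The second theorem also uses a coloring specialization related to the rigid partitions of [11], the determinant idea behind Lück's approximation theorem [12], and a theorem of Whiteley [19].

Section 2 collects the background. Section 3 proves the extension lemma, and Section 4 proves the two theorems. Applications are given in Section 5 and conclusions in Section 6.

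Throughout, $I$ is the set of rows, $J$ is the set of columns, $V=I\sqcup J$, and $N=m+n$. We call $I$ and $J$ the two *sides*. The neighborhood of $v$ is $\Gamma(v)$. For a subspace $L\subset\mathbb R^Y$ and $Y'\subset Y$, the coordinate projection of $L$ to $\mathbb R^{Y'}$ is written $L|_{Y'}$.

## 2. Preliminaries

### 2.1. Flexes and rigid sets

A *configuration* of rank $l$ is a family $z=(z_v)_{v\in V}$ of vectors in $\mathbb R^l$. It defines the matrix $X_{ij}=z_i\cdot z_j$. A *motion* is another such family $x$. It is a *flex* of $\Omega$ if

$$
x_i\cdot z_j+z_i\cdot x_j=0\qquad\text{for all }(i,j)\in\Omega. \tag{3}
$$

Every $g\in\mathbb R^{l\times l}$ gives a *trivial* flex $\tau_g$, defined by $\tau_g(i)=g^\top z_i$ on rows and $\tau_g(j)=-gz_j$ on columns.

Suppose that $X$ has rank $l$. The matrices $(x_i\cdot z_j+z_i\cdot x_j)_{ij}$ then fill $T_X\mathcal M_l$, and the zero matrix arises exactly from trivial flexes. Since $\langle\xi,\mathcal H_X\xi\rangle=\|\mathcal P_\Omega\xi\|_{\mathrm F}^2$, we have $\mathcal H_X\succ0$ if and only if every flex is trivial.

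A configuration, and the matrix it defines, is *generic* if its coordinates are algebraically independent over $\mathbb Q$. All dimensions considered below are determined by ranks of matrices that are polynomial in $z$ over $\mathbb Q$. They are therefore the same at all generic configurations. The generic dimension of the flex space is its minimum over all real or complex configurations.

**Proposition 2.1.** *Let $1\le r\le\min(m,n)$.*

1. *If $r\le\rho(\Omega)$, then $\mathcal H_X\succ0$ outside a proper algebraic subset of $\mathcal M_r$, and a generic matrix of rank $r$ has finitely many completions of rank $r$.*
2. *If $r>\rho(\Omega)$, then $\mathcal H_X$ is singular at every $X\in\mathcal M_r$, and a generic matrix of rank $r$ has infinitely many such completions.*
3. *If $r<\rho(\Omega)$, then a generic matrix of rank $r$ has exactly one such completion.*

*Proof.* If the row and column spaces of $X'$ lie in those of $X$, the tangent space at $X'$ lies in the tangent space at $X$. Positive definiteness therefore passes to lower ranks. The rest of parts 1 and 2 is the standard Jacobian criterion [10].

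For part 3, rank one is covered by [16]. For $r\ge2$, Lemma 1.5(b) of [7] gives uniqueness provided that, for each vertex $v$, the graph $\Omega-v$ has only trivial generic flexes at rank $r$. To check this, work at rank $r+1$ and change basis so that $z_v$ is the last basis vector. Take a flex of $\Omega-v$ for the first $r$ coordinates, pad it with zeros, and set $x_v=0$. The result is a flex of $\Omega$, so it defines the zero tangent vector. Hence the original flex is trivial. □

**Definition 2.2.** A set $K\subset V$ is *$r$-rigid* if, at a generic configuration of rank $r$, every flex of $\Omega$ agrees on $K$ with some $\tau_g$.

If $K$ has at least $r$ vertices on one side, then $g$ is determined by the flex. If $m,n\ge r$, then $\rho(\Omega)\ge r$ exactly when $V$ is $r$-rigid. We will repeatedly use the following fact:

$$
K\text{ is }r\text{-rigid and }|\Gamma(v)\cap K|\ge r\quad\Longrightarrow\quad K\cup\{v\}\text{ is }r\text{-rigid}. \tag{4}
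$$

Indeed, by (3), the vector $x_v-\tau_g(v)$ is orthogonal to $r$ generic vectors.

### 2.2. Two results from matroid theory

**Lemma 2.3.** *Let $L_0,L_1$ be subspaces of $\mathbb R^Y$. Let $D$ be a diagonal matrix whose diagonal entries are algebraically independent over a field of definition of $L_0$ and $L_1$. Then*

$$
\dim(L_0+DL_1)=\min_{Q\subset Y}\big(|Q|+\dim L_0|_{Y\setminus Q}+\dim L_1|_{Y\setminus Q}\big).
$$

*Proof.* By Laplace expansion, a set of coordinates is independent on $L_0+DL_1$ if and only if it splits into a set independent on $L_0$ and a set independent on $L_1$. The formula is then the matroid union theorem [14]. □

**Lemma 2.4** (Whiteley [19]). *Consider a set of incidences $(j,K)$ between points $j$ and faces $K$, and generic vectors $z_j\in\mathbb R^r$. The equations $h_j=y_K\cdot z_j$, one for each incidence, in the unknowns $h_j\in\mathbb R$ and $y_K\in\mathbb R^r$, are linearly independent if and only if every nonempty set of incidences involving $p$ points and $f$ faces has at most $p+rf-r$ elements.*

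## 3. Comparison of different ranks

In this section, we fix the target rank $r$ and an auxiliary rank $R>r$. We study how the number of degrees of freedom at rank $R$ changes when one vertex is inserted.

### 3.1. Systems and their extensions

**Definition 3.1.** A *system* on $S\subset V$ consists of some edges of $\Omega$ inside $S$ and a finite list of possibly empty subsets $B\subset S$, called *blocks*. Each block comes with an $r$-rigid set $K_B\supset B$ that has at least $r$ vertices on one side. A *solution* at a configuration of rank $l$ is a motion $x$ on $S$, together with matrices $g_B\in\mathbb R^{l\times l}$, such that (3) holds on the chosen edges and $x=\tau_{g_B}$ on each block $B$. The *dimension* of the system is the dimension of its solution space at a generic configuration of rank $R$.

Every generic flex of $\Omega$ at rank $r$ restricts to a solution, with $g_B$ the matrix that it determines on $K_B$. The blocks need not be rigid in $\Omega$ at rank $R$. At that rank they are simply constraints that we impose.

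Let $v\notin S$ and $Y\subset\Gamma(v)\cap S$. A *free extension* adds $v$ and its edges to $Y$. An *anchored extension* also puts $v$ into one block $B$ with $v\in K_B$.

### 3.2. The extension lemma

**Lemma 3.2.**

(a) *A free extension changes the dimension by $R-\ell$, where $\ell\ge\min(R,|Y|)$. Let $t$ be an integer with $0\le t<R-r$ and $|Y|>2R+t$. If $\ell\le R+t$, then $Y$ contains an $r$-rigid set of size at least $|Y|-t$.*

(b) *Suppose that $K_B\cup\{w\}$ is not $r$-rigid for any $w\in Y$. Then the anchored extension lowers the dimension by at least $\min(R-r,|Y|)$.*

*Proof.* At a configuration of rank $l$ on $S\cup\{v\}$, let $L\subset\mathbb R^Y$ be the space of all vectors

$$
(x_v\cdot z_w+z_v\cdot x_w)_{w\in Y},
$$

where $x$ ranges over the solutions of the old system. In case (a), $x_v\in\mathbb R^l$ is arbitrary. In case (b), $x_v=\tau_{g_B}(v)$. Write $\ell_l$ for the generic dimension of $L$. By rank–nullity, the dimension of the system changes by $R-\ell_R$ in case (a) and by $-\ell_R$ in case (b).

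View a configuration as a list of coordinate vectors $\zeta^c\in\mathbb R^{S\cup\{v\}}$, all taken jointly generic. For a finite set $C$ of indices, let $L(C)$ be the above space for the configuration $(\zeta^c)_{c\in C}$. Put $Z(C)=\operatorname{span}\{\zeta^c|_Y:c\in C\}$. Three properties are immediate.

- If $C\subset C'$, then $L(C)\subset L(C')$, because solutions can be padded with zeros.
- Multiplying each $z_w$, $w\in Y$, by a nonzero scalar transforms $L$ by the corresponding diagonal matrix, because $x_w$ can be multiplied by the same scalar.
- In case (a), $Z(C)\subset L(C)$, by taking the zero solution and varying $x_v$. In particular, $\ell_l\ge\min(l,|Y|)$.

(a) Assume $\ell_R\le R+t$. For $r\le l<R$ we have $\ell_l<|Y|$, so a new generic coordinate vector lies outside $L$, and $\ell_{l+1}\ge\ell_l+1$. If all these increments were at least two, then $\ell_R\ge r+2(R-r)>R+t$. Hence there is an $l\in[r,R)$ with

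$$
\ell_{l+1}=\ell_l+1,\qquad \ell_l-l\le t.
$$

It follows that $L(C\cup\{c\})=L(C)+Z(\{c\})$ whenever $|C|=l$ and $c\notin C$. If $C'$ is obtained from $C$ by exchanging one index for $c$, we get $L(C')\subset L(C)+Z(\{c\})$.

Take disjoint sets $C_0,C_1$ of size $l$, and pass from one to the other by $l$ exchanges. This gives $L(C_1)\subset L(C_0)+Z(C_1)$, and hence

$$
\dim\big(L(C_0)+L(C_1)\big)\le\ell_l+l. \tag{5}
$$

Rescaling the coordinate vectors of $C_1$ on $Y$ by a generic diagonal matrix $D$ preserves joint genericity. So (5) also holds with $DL(C_1)$ in place of $L(C_1)$. By Lemma 2.3, there is a set $Q\subset Y$ such that, with $Y'=Y\setminus Q$ and $s=\dim L(C_0)|_{Y'}=\dim L(C_1)|_{Y'}$,

$$
|Q|+2s\le\ell_l+l. \tag{6}
$$

Since $|Q|+s\ge\ell_l$, we have $s\le l$. On the other hand, $s\ge\min(l,|Y'|)$. If $|Y'|\le l$, then (6) would give $|Y|\le\ell_l+l\le2R+t$, which is false. Therefore

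$$
|Y'|>l,\qquad s=l,\qquad |Q|\le\ell_l-l\le t.
$$

Now let $C\subset C_0$ have size $r$. If $\dim L(C)|_{Y'}>r$, adding the other $l-r$ generic coordinate vectors would give $s>l$. Thus $L(C)|_{Y'}=Z(C)|_{Y'}$. In other words, every solution $x$ of the old system at rank $r$ satisfies

$$
(z_v\cdot x_w)_{w\in Y'}\in Z(C)|_{Y'}.
$$

The vectors that can replace $z_v$ in this statement form a subspace of $\mathbb R^r$, defined over the field generated by the configuration on $S$. It contains the generic vector $z_v$, so it is all of $\mathbb R^r$. Consequently, for each solution there is a matrix $M$ with $x_w=Mz_w$ on $Y'$. The set $Y'$ lies on one side, and every flex of $\Omega$ restricts to a solution. Hence $Y'$ is $r$-rigid.

(b) Assume $\ell_R<R-r$. Then $\ell_{l+1}=\ell_l$ for some $l\in[r,R)$. The same exchanges now give $L(C_1)=L(C_0)$. Lemma 2.3 yields a set $Q$ with $|Q|+2s\le\ell_l\le|Q|+s$, where $s$ is defined as before. Thus $s=0$ and $|Q|\le\ell_R$.

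For $w\in Y\setminus Q$, the $w$th coordinate of $L$ vanishes at rank $l$, and therefore at rank $r$. This coordinate equals $z_v\cdot(x_w-\tau_{g_B}(w))$. Since $z_v$ is generic over the old system, $x_w=\tau_{g_B}(w)$ for all solutions at rank $r$. Then $K_B\cup\{w\}$ is $r$-rigid, contrary to the hypothesis. So $Q=Y$ and $\ell_R\ge|Y|$. □

## 4. Generic completability

Section 4.1 treats arbitrary patterns. Section 4.2 finds the sharp constant for sparse regular expanders.

### 4.1. Arbitrary patterns

**Theorem 4.1.** *For all $m,n\ge1$ and every pattern $\Omega$,*

$$
\lfloor\nu(\Omega)/400\rfloor\le\rho(\Omega)\le4\nu(\Omega)+3 .
$$

*Proof of the upper bound.* We show that $\rho(\Omega)\ge4k$ implies (2). Work at a generic configuration of rank $4k$. Every vertex has degree at least $4k$, since otherwise it could move on its own.

Let $V=S\sqcup Z\sqcup T$ with $|Z|\le k$ and $|S|\le|T|$. If $|S|\le2k$, every vertex of $S$ has at least $k$ neighbors in $T$, and (2) holds.

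Suppose that $|S|>2k$ and $e(S,T)<k^2$. Fewer than $2k$ vertices of $S$ have at least $k/2$ neighbors in $T$. Every other vertex of $S$ has more than $2k$ neighbors in $S$. Applying this to one such vertex, and then to a suitable neighbor of it, shows that $S$ contains more than $2k$ rows and more than $2k$ columns. The same holds for $T$.

For each $g$ such that $\tau_g$ vanishes on $Z$, let $x=\tau_g$ on $S$ and $x=0$ elsewhere. The resulting tangent vector $\xi$ is supported on the entries between $S$ and $T$. On $k$ fixed rows of $S$ and $k$ fixed columns of $T$, its entries are $z_i^\top gz_j$. They can be prescribed freely, because any $2k$ vectors of the configuration are independent. These $\xi$ therefore form a space of dimension at least $k^2$. A nonzero one vanishes on $\Omega$, a contradiction. □

*Proof of the lower bound.* Suppose that $\Omega$ is $400r$-robust but $V$ is not $r$-rigid. Taking $|S|=1$ and $Z=\emptyset$ in (2) shows that all degrees are at least $400r$. Set $R=2r$. We construct a random system whose expected dimension is negative.

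**Step 1: Partition of the vertices.** Call a maximal $r$-rigid set with at least $39r$ vertices a *body*. Choose a maximal sequence of bodies $B_1,\dots,B_b$, called *roots*, such that each has at most $20r$ vertices in the union of its predecessors. The *own part* $O(B)$ of a root $B$ consists of its vertices outside that union. The own parts are disjoint.

Let $V_1$ be the union of the roots. Let $V_2$ be the set of remaining vertices that lie in some body, and let $V_3=V\setminus(V_1\cup V_2)$. By maximality of the sequence, every body that is not a root has more than $20r$ vertices in $V_1$. For each $v\in V_2$, fix a body $B(v)\ni v$ and a set $P(v)\subset B(v)\cap V_1$ of $10r$ vertices on one side.

**Step 2: Edges leaving a root.** For a root $B$ and $v\in O(B)$, put $d^+(v)=|\Gamma(v)\setminus B|$. We claim that

$$
\sum_{v\in O(B)}\min(r,d^+(v))\ge19r^2. \tag{7}
$$

Suppose not. Let $Z$ consist of $B\setminus O(B)$ and the vertices of $O(B)$ with $d^+(v)\ge r$. Then $|Z|<39r$, so $S=B\setminus Z$ is nonempty. The set $T=V\setminus B$ is also nonempty. By (4), each of its vertices has fewer than $r$ neighbors in $B$, so $|T|>399r$. Finally, $e(S,T)<\min(r|S|,19r^2)$. This contradicts (2).

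**Step 3: Construction of the system.** Declare each vertex of $V_1$ *early* or *late*, independently and with probability $1/2$ each. Start with one empty block for each root $B$, with associated rigid set $B$. This system has dimension $bR^2=4br^2$. Insert vertices in four phases.

*Phase 1.* Anchor each early vertex to the root in whose own part it lies, with no edges. The dimension does not change.

*Phase 2.* Insert $v\in V_2$ if at least $R$ vertices of $P(v)$ are early. In that case, add a new block consisting of $v$ and $R$ of these early vertices, with associated rigid set $B(v)$. The early vertices determine the matrix of the block, and this matrix determines $x_v$. So the dimension does not increase.

By Hoeffding's inequality, even conditionally on one specified vertex being late, $v$ is omitted with probability at most

$$
\mathbb P\big(\mathrm{Bin}(9r,\tfrac12)\le2r-1\big)\le\exp\Big(-\frac{2(2.5r+1)^2}{9r}\Big)\le e^{-20/9}<\frac18 .
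$$

*Phase 3.* Insert the vertices of $V_3$ in a uniformly random order by free extensions. For each $v$, let $Y$ be the set of all its neighbors already present. We claim that $|Y|\ge40r$ with probability at least $3/4$. One of the following cases occurs.

- The vertex $v$ has at least $160r$ neighbors in $V_1$. The claim follows from Hoeffding's inequality.
- It has at least $80r$ neighbors in $V_2$. Among $80r$ of them, at most $10r$ are omitted on average. The claim follows from Markov's inequality.
- It has at least $160r$ neighbors in $V_3$. Fewer than $40r$ of them precede $v$ with probability at most $40r/(160r+1)$.

The set $Y$ contains no $r$-rigid set of size $39r$, since (4) would then put $v$ in a body. When $|Y|\ge40r$, Lemma 3.2(a) with $t=r-1$ therefore shows that the dimension drops by at least $r$. In any case it rises by at most $2r$. The expected change is at most

$$
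-\tfrac34r+\tfrac14\cdot2r=-\tfrac14r .
$$

*Phase 4.* Anchor each late vertex $v\in O(B)$ to its root $B$. Let $Y$ consist of its neighbors outside $B$ that were present at the end of Phase 3. Since $B$ is a maximal $r$-rigid set, Lemma 3.2(b) shows that the dimension drops by at least $\min(r,|Y|)$.

Conditionally on $v$ being late, each of its $d^+(v)$ outside neighbors belongs to $Y$ with probability at least $1/2$. By concavity, when $d^+(v)>0$,

$$
\min(r,|Y|)\ge\frac{|Y|}{d^+(v)}\min(r,d^+(v)).
$$

Each $v\in V_1$ thus contributes an expected drop of at least $\frac14\min(r,d^+(v))$. By (7), the expected drop in this phase is at least $19br^2/4$.

**Step 4: Conclusion.** The expected final dimension is at most

$$
4br^2-\tfrac{19}4br^2-\tfrac14r|V_3| .
$$

If $b=0$, there are no bodies and $V_3=V$. The bound is therefore negative in every case, which is impossible. □

### 4.2. Expander patterns

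Let $\sigma_2(\Omega)$ be the second largest singular value of the $0$–$1$ matrix of $\Omega$.

**Theorem 4.2.** *For every $\varepsilon\in(0,1/2]$ there is a $\delta>0$ with the following property. If $\Omega$ is an $n\times n$ pattern with exactly $d\ge1$ entries in every row and column, and*

$$
d\le\delta n,\qquad\sigma_2(\Omega)\le\delta d,
$$

*then*

$$
\lfloor(1-\varepsilon)d/2\rfloor\le\rho(\Omega)\le(1+\varepsilon)d/2 .
$$

We first show that few flexes remain at a rank slightly below $d/2$. Lemma 3.2 then removes all nontrivial flexes at a slightly smaller rank. For a bipartite graph $G$, let $f_l(G)$ be the generic dimension of its flex space at rank $l$.

**Lemma 4.3.** *For all positive integers $l,\Delta$ and every $\alpha>0$, there is an integer $h$ with the following property. Let $G$ be an oriented bipartite graph of maximum degree at most $\Delta$. Let $n_1$ be the number of vertices of out-degree less than $l$. Let $n_2$ be the number of vertices whose ball of radius $h+2$ contains a cycle of the underlying undirected graph. Then*

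$$
f_l(G)\le l\,(\alpha|V(G)|+n_1)+\Delta n_2 .
$$

*Proof.* See Appendix A. □

*Proof of Theorem 4.2.* Write $\rho=\rho(\Omega)$. The upper bound follows from $\rho(2n-\rho)\le dn$ and $\rho\le d\le\delta n$.

For the lower bound, put $\alpha=\varepsilon^2/800$. We will choose constants $l,\Delta,h,\delta$ in this order, depending only on $\varepsilon$. The squared singular values of $\Omega$ sum to $nd$, so $nd\le d^2+n\delta^2d^2$ and $d\ge(1-\delta)/\delta^2$. Hence $d$ is as large as needed once $\delta$ is small. Set

$$
r=\Big\lfloor\frac{(1-\varepsilon)d}2\Big\rfloor,\qquad q=\Big\lfloor\frac{(1-\varepsilon/2)d}{2l}\Big\rfloor,\qquad R=ql,\qquad t=\Big\lfloor\frac{\varepsilon d}{10}\Big\rfloor .
$$

For large $d$, we have $t<R-r$, $d>2R+t$, and $d/q\le5l$.

**Step 1: An approximate count.** Set each row aside independently with probability $\varepsilon/10$. Let $\Omega'$ be the graph induced on the other rows and all columns. We claim that

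$$
\mathbb E f_R(\Omega')\le4\alpha dn. \tag{8}
$$

Split $\mathbb R^R$ into $q$ coordinate subspaces of dimension $l$. Give each vertex an independent uniform color in $\{1,\dots,q\}$, and choose $z_v$ generically in the subspace of its color. Let $G_{ac}$ be the subgraph of $\Omega'$ on the rows of color $a$ and the columns of color $c$. Its equations involve only the $c$th components of its row motions and the $a$th components of its column motions. Thus (3) splits into $q^2$ separate systems of rank $l$, and

$$
f_R(\Omega')\le\sum_{a,c}f_l(G_{ac}).
$$

Fix $G=G_{ac}$, and note that $\mathbb E|V(G)|\le2n/q$. Use an Euler tour orientation of $\Omega$, so that every out-degree is at least $\lfloor d/2\rfloor$. Conditionally on $v\in V(G)$, the out-degree of $v$ in $G$ is binomial with mean at least $(1+\varepsilon/4)l$. By Chebyshev's inequality, we can choose $l$ so that it is less than $l$ with probability at most $\alpha$.

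Next, delete from $G$ all edges at vertices of degree greater than $\Delta$. This can only increase $f_l(G)$. By Markov's inequality, a vertex of $G$ is affected with probability at most $(5l+5l(1+5l))/\Delta$. Choose $\Delta$ so that this is at most $\alpha$. Then $\mathbb En_1\le2\alpha\cdot2n/q$. Take $h$ from Lemma 4.3.

For even $p\ge4$, the number of cycles of length $p$ in $\Omega$ is at most

$$
2\sum_i\sigma_i(\Omega)^p\le2d^p+2(\delta d)^{p-2}nd\le4\delta nd^{p-1}.
$$

The expected number in $G$ is therefore at most $4\delta(5l)^{p-1}n/q$. Now $n_2$ is at most a constant depending on $\Delta$ and $h$ times the number of cycles of length at most $2h+5$. For small $\delta$, we get $\Delta\,\mathbb En_2\le\alpha l\cdot2n/q$.

Lemma 4.3 now gives $\mathbb Ef_l(G)\le8\alpha ln/q$. Summing over the $q^2$ pairs of colors and using $R\le d/2$ proves (8).

**Step 2: Rigid neighborhoods.** Call a row *good* if its neighborhood contains an $r$-rigid set of size at least $d-t$. Start from the system $\Omega'$, without blocks. Insert each row that was set aside by a free extension with all its $d$ edges.

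By Lemma 3.2(a), no insertion increases the dimension. The insertion of a row that is not good lowers it by at least $t+1\ge\varepsilon d/10$. If $\beta$ rows are not good, then (8) gives

$$
\beta\cdot\frac\varepsilon{10}\cdot\frac{\varepsilon d}{10}\le4\alpha dn .
$$

Hence $\beta\le n/2$.

**Step 3: Overlaps of rigid sets.** Let $\mathcal K$ be the family of sets that are maximal among the $r$-rigid subsets of $J$ and have at least $2r$ elements. We claim that

$$
\sum_{K\in\mathcal K}|K|\le2n. \tag{9}
$$

Regard the columns as points and the members of $\mathcal K$ as faces. Suppose that some set of incidences violates the count in Lemma 2.4. Take a minimal such set, with $p$ points and $f$ faces. Necessarily $f\ge2$. After one incidence is removed, at least $p+rf-r$ independent equations in $p+rf$ unknowns remain. Their solutions are exactly those in which all the $y_K$ are equal.

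For a flex $x$ of $\Omega$, write $x_j=-g_Kz_j$ on each $K\in\mathcal K$. Every coordinate of $x$ gives a solution of these equations. So the matrices $g_K$ agree for the $f$ faces, and the union of these faces is $r$-rigid. This contradicts maximality.

The count therefore holds for the set of all incidences. It gives $\sum|K|\le n+r|\mathcal K|\le n+\frac12\sum|K|$, which is (9).

**Step 4: Expansion.** We use the expander mixing inequality

$$
e(I',J')\le\frac{d|I'||J'|}n+\delta d\sqrt{|I'||J'|},\qquad I'\subset I,\ J'\subset J. \tag{10}
$$

Since $d-t\ge\max(2r,0.9d)$, each good row can be assigned to a set $K\in\mathcal K$ containing at least $0.9d$ of its neighbors. At least $n/2$ rows are good. By (9), some $K$ receives a set $I_K$ of at least $|K|/4$ rows. Applying (10) to $I_K$ and $K$ gives $0.9\le|K|/n+2\delta$. Thus $|K|\ge0.8n$.

Extend $K$ to a maximal $r$-rigid subset of $V$. Let $I'$ and $J'$ be the rows and columns outside it, so that $|J'|\le0.2n$. By (4), every vertex of $I'\cup J'$ has more than $d/2$ neighbors in $I'\cup J'$. Inequality (10) gives

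$$
0.3|I'|\le\delta\sqrt{|I'||J'|},
$$

and hence $|I'|\le|J'|/2$. In particular, $|I'|\le0.2n$, and the symmetric argument gives $|J'|\le|I'|/2$. Both sets are empty, so $V$ is $r$-rigid. □

## 5. Applications

### 5.1. The assumption of the Gauss–Newton method

Let $A\in\mathcal M_r$ be the product of two factors with independent Gaussian entries, as in the synthetic experiments of [20], and let $\Omega$ be fixed. Proposition 2.1 and Theorem 4.1 give the following dichotomy.

- If $\nu(\Omega)\ge400r$, then $\mathcal H_A\succ0$ almost surely. The local convergence theorem [20, Theorem 4.8] then applies to every run that converges to $A$.
- If $4\nu(\Omega)+3<r$, then $\mathcal H_X$ is singular on all of $\mathcal M_r$. The assumption of that theorem cannot hold, whatever the oversampling factor.

For the patterns of Theorem 4.2, the oversampling factor does decide the question. Any fixed factor above one gives $\mathcal H_A\succ0$ and uniqueness of the completion almost surely, once $\delta$ is small enough. A factor below one makes $\mathcal H_A$ singular.

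### 5.2. Sufficient conditions

**Corollary 5.1.** *Each of the following conditions implies $\rho(\Omega)\ge r$.*

1. *Every $S\subset V$ with $|S|\le N/2$ satisfies $e(S,V\setminus S)\ge800r|S|$.*
2. *The graph $\Omega$ is $400r(400r+1)$-connected.*

*Proof.* Put $k=400r$, and take a partition as in (2) with $1\le|S|\le|T|$. Under the first condition, $e(S,T)\ge2k|S|-|Z||S|\ge k|S|$. Under the second, $\Omega-Z$ is $k^2$-connected, so $e(S,T)\ge k^2$. □

The first condition requires no regularity and contains no logarithm. The second lowers the order $r^3$ of [7] to $r^2$, which is optimal by the examples given there.

The next result shows that a constant oversampling factor always produces a completable submatrix. Its proof adapts an argument of Mader [13].

**Corollary 5.2.** *If $|\Omega|\ge2000rN$, then some submatrix with more than $2000r$ rows and more than $2000r$ columns has an induced pattern with $\rho\ge r$. Consequently, in any pattern, fewer than $2000rN$ observed entries lie outside all such submatrices.*

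*Proof.* Put $k=400r$, and let $e(U)$ be the number of edges inside $U\subset V$. Call $U$ *dense* if $|U|\ge3k$ and $e(U)>5k(|U|-2k)$. The set $V$ is dense, and no set of size $3k$ is dense. A minimal dense set $U$ therefore induces a graph of minimum degree greater than $5k$.

Let $U=S\sqcup Z\sqcup T$ with $|Z|\le k$ and $|S|\le|T|$. If $|S|\le3k$, each vertex of $S$ has more than $k$ neighbors in $T$. Otherwise, neither $S\cup Z$ nor $T\cup Z$ is dense, so

$$
5k(|U|-2k)<e(U)\le5k(|U|-3k)+e(S,T).
$$

Then $e(S,T)>5k^2$. Thus $U$ induces a $k$-robust graph, and Theorem 4.1 applies. For the last assertion, apply the first one to the entries that lie in no such submatrix. □

### 5.3. A deterministic estimate of the rank threshold

**Corollary 5.3.** *There is a deterministic polynomial-time algorithm that, given $\Omega$, returns an integer $k$ with $\lfloor k/400\rfloor\le\rho(\Omega)\le32k+31$.*

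*Proof.* For $k\ge1$, perform the following test. Reject if some degree is less than $8k$. Otherwise, fix a set $Y_v$ of $8k$ neighbors of each vertex $v$. For each pair $u,w$ of vertices, minimize

$$
k|Z|+e(S,T)+k|Y_u\cap T|+k|Y_w\cap S|
$$

over all partitions $V=S\sqcup Z\sqcup T$. This is a minimum cut problem with vertex capacities $k$, edge capacities $1$, and terminal arcs of capacity $k$. Reject if some minimum is less than $4k^2$, and accept otherwise.

If a partition violates (2), some $u\in S$ has fewer than $k$ neighbors in $T$, and some $w\in T$ has fewer than $k$ neighbors in $S$. The cost of this partition is then less than $4k^2$. So acceptance implies $\nu(\Omega)\ge k$.

Conversely, a partition of cost less than $4k^2$ has $|Z|<4k$, $|S|,|T|>4k$, and $e(S,T)<4k^2$. So rejection, for either reason, implies $\nu(\Omega)<8k$.

Return the largest accepted $k\le N$, or zero if there is none. Then $k\le\nu(\Omega)\le8k+7$, and Theorem 4.1 completes the proof. □

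## 6. Conclusions

For every sampling pattern, the largest rank at which the Gauss–Newton operator is generically positive definite agrees, up to an absolute constant factor, with a cut parameter of the pattern. The same is true of the largest rank at which generic completions are unique. On sparse regular expanders with a small normalized second singular value, the threshold is asymptotically the parameter count. Both results come from counting degrees of freedom at a larger rank than the one being studied.

We have not optimized the constants. The proofs give no lower bound on the smallest eigenvalue of $\mathcal H_A$, and they do not show how to reach the region of local convergence. Whether a constant factor in the rank also suffices for stable and efficient recovery from every pattern is not settled here.

## A. Proof of Lemma 4.3

*Proof.* Choose the $z_v$ independently and uniformly on the unit sphere of $\mathbb C^l$. Let $\Phi$ be the coefficient matrix of (3). Its row for an edge $\{u,w\}$ contains $z_w^\top$ in the columns of $u$ and $z_u^\top$ in the columns of $w$. Let $\widetilde\Phi$ be obtained by replacing every one of these vector occurrences with an independent uniform unit vector.

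The matrix $H=\Phi\Phi^*$ is a sum, over the vertices $u$, of Gram matrices $W_u$ supported on the edges at $u$. Each $W_u$ has norm at most $\Delta$, and each edge has two endpoints. Hence $0\preceq H\preceq2\Delta\,\mathrm{Id}$. The same holds for $\widetilde H=\widetilde\Phi\widetilde\Phi^*$. Put

$$
\varphi(s)=1-\Big(1-\frac{s}{2\Delta}\Big)^h .
$$

This polynomial is increasing on $[0,2\Delta]$, takes values in $[0,1]$ there, and vanishes at zero. Thus $\operatorname{rank}\Phi\ge\operatorname{Tr}\varphi(H)$.

We first compare the two models. The diagonal entry of $\varphi(H)$ at an edge incident to $v$ depends only on the matrices $W_u$ with $u$ within distance $h$ of $v$. Suppose that the ball of radius $h+2$ about $v$ is a tree, and reveal these matrices in order of distance from $v$. The matrix $W_u$ involves the vector of the parent of $u$, if there is one, and the vectors of its children. The vectors of the children have not appeared before. By unitary invariance, the conditional law of $W_u$ is that of a Gram matrix of independent uniform unit vectors. So this diagonal entry has the same law in both models. At most $\Delta n_2$ edges are not covered by this argument, and all diagonal entries lie in $[0,1]$. Therefore

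$$
\mathbb E\operatorname{rank}\Phi\ge\mathbb E\operatorname{Tr}\varphi(\widetilde H)-\Delta n_2. \tag{A.1}
$$

For each vertex of out-degree at least $l$, select $l$ outgoing edges. These edges and the columns of these vertices define a square submatrix $M$ of $\widetilde\Phi$, of order $p=l(|V(G)|-n_1)$.

Multiply the vectors of $M$ located at the heads of the edges by a common scalar $\omega$. For $|\omega|=1$, this does not change the law of $M$. The determinant is a polynomial in $\omega$. Its constant term is, up to sign, a product of $p/l$ determinants of $l$ independent uniform unit vectors. Averaging over $\omega$ and applying Jensen's formula gives

$$
\mathbb E\log|\det M|\ge-c_lp,
$$

where $c_l<\infty$ depends only on $l$.

Let $s_1,\dots,s_p\in(0,2\Delta]$ be the squared singular values of $M$. Then

$$
\mathbb E\sum_i\log(2\Delta/s_i)\le Cp,\qquad C=\log(2\Delta)+2c_l,
$$

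and every term is nonnegative. For $\eta\in(0,1)$, the expected number of $s_i$ below $2\Delta\eta$ is therefore at most $Cp/\log(1/\eta)$. The singular values of $\widetilde\Phi$ dominate those of its submatrix $M$, so

$$
\mathbb E\operatorname{Tr}\varphi(\widetilde H)\ge p\Big(1-\frac C{\log(1/\eta)}\Big)\big(1-(1-\eta)^h\big).
$$

Choose $\eta$ and then $h$, depending only on $l,\Delta,\alpha$, so that the right-hand side is at least $(1-\alpha)p$. The generic rank of $\Phi$ is at least its expected rank. By (A.1),

$$
f_l(G)\le l|V(G)|-(1-\alpha)p+\Delta n_2\le l\,(\alpha|V(G)|+n_1)+\Delta n_2 .\qquad\square
$$
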